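\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{boxedminipage}
\usepackage{fullpage}

\newcommand{\bR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Learning from Revealed Preference by Rounding Down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer with an unknown utility function faces random prices and budgets, and we wish to predict her next purchase from her earlier ones. Zadimoghaddam and Roth showed that this can be done efficiently for linear utilities and, up to an additive error, for linearly separable concave utilities with bounded second derivative. We give one short, self-contained proof of both statements. A linear utility is learned by taking any vertex of an explicit polyhedron. A concave utility is learned by rounding each purchase down to a grid and calling the linear learner. The proof allows arbitrary ties, and it improves the original sample bounds.
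\end{abstract}

\section{Introduction}
Imagine a shopkeeper who has saved the receipts of a regular customer. For each visit he knows the prices, her budget, and what she bought. He believes that she always chooses the best bundle she can afford, and he would like to fill her basket for her tomorrow, when the prices will be different. How many receipts does he need, and what should he do with them?

Zadimoghaddam and Roth \cite{ZR12} showed that polynomially many receipts and polynomial time suffice when the customer's utility is linear, or more generally a sum of smooth concave functions of the individual goods. Most of their effort goes into the concave case. They characterize optimal bundles by a threshold, and tabulate bounds on ratios of derivatives at all pairs of grid points. They then design a search for cutoffs that the table can certify, prove by a second probabilistic argument that such cutoffs usually exist, and analyze the resulting bundle in two cases.

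We show that these steps can be replaced by a reduction. Cut each good into $k$ equal pieces, and strike from each receipt the pieces that were only partly bought. What remains is \emph{exactly} the receipt of a customer with a linear utility over the pieces. It costs no more than the original, so it is enough to have a linear learner that tolerates leftover money. Such a learner needs only an exchange argument and a union bound.

\subsection{Our Results}
We prove the two learning theorems of \cite[Theorems 3.2 and 4.5]{ZR12} in the following form. Throughout, $n$ is the number of goods, $0<\delta\le 1/2$, and
$$m(n,\delta)=\left\lceil \frac{6n}{\delta}\ln\frac{2n}{\delta}\right\rceil .$$

\begin{theorem}\label{thm:main}
The following hold for every distribution over prices and budgets.
\begin{enumerate}
\item Linear valuations can be efficiently $\delta$-learned from $m(n,\delta)$ observations.
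\item Linearly separable concave valuations with range in $[0,1]$ and $|v_i''|\le Q$ can be efficiently $(\epsilon,\delta)$-learned from $m(nk,\delta)$ observations, where $k=\lceil (1+nQ)/\epsilon\rceil$.
\end{enumerate}
\end{theorem}

The corresponding bounds in \cite{ZR12} are $\tilde O(n^2/\delta)$ and $\tilde O((nk_0)^2/\delta)$, where the grid size $k_0$ grows with $Q/\epsilon$ and with the largest ratio of a budget to a price. Part 1 also improves on the bound $\tilde O(n/\delta^3)$ obtained there with extra feedback from the agent.

The whole proof is in Sections \ref{sec:linear} and \ref{sec:concave}. The only outside results it uses are the textbook facts on linear programming recalled in Section \ref{sec:prelim}. Appendix \ref{app} deals with three differences of formulation between our theorem and the original ones, and is not needed for Theorem \ref{thm:main}.

\subsection{Related Work}
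Beigman and Vohra \cite{BV06} posed revealed preference as a statistical learning problem, and \cite{ZR12} began the study of efficient algorithms for it. From \cite{ZR12} we take the pairwise comparison of goods by value per unit price, the grid of derivatives, and the chain of inequalities in Lemma \ref{lem:round}. We prove what we use.

Balcan, Daniely, Mehta, Urner and Vazirani \cite{BDMUV14} reduced the sample size for linear valuations to $O(\frac n\delta\log\frac1\delta)$, assuming that ties have probability zero, and proved an $\Omega(n/\delta)$ lower bound. Their upper bound invokes a compression theorem of Daniely and Shalev-Shwartz \cite{DS14}, identifies the resulting learner with a support vector machine that has exponentially many constraints, and builds a separation oracle from an algorithm for the second-best bundle. They also treat separable piecewise linear utilities with \emph{known} segment lengths, using one parameter per segment. This does not cover the concave class considered here. In the broader setting of inverse optimization, Fatemi, Maskan, Sra and Mohajerin Esfahani \cite{FMSM26} recently removed the logarithmic factor on the dimension when the optimum is unique, by appealing to the scenario theorem of Campi and Garatti \cite{CG08}.

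Our linear learner belongs to the same family. Constraints with a margin appear in \cite{BDMUV14,FMSM26}, and our union bound is the sample compression argument of Littlestone and Warmuth \cite{LW86}. By applying it to pairwise comparisons we avoid norm minimization, separation oracles and any assumption on ties, at the cost of a logarithmic factor relative to those works. Treating the segments of a concave function as separate goods is also an old device. What we add is the observation that rounded purchases are noiseless linear data, together with Lemma \ref{lem:pass}, which turns this observation into a reduction.

\section{Preliminaries}\label{sec:prelim}
We use the model of \cite{ZR12}. A \emph{bundle} is a vector $x\in[0,1]^n$, and an \emph{example} consists of prices $p\in\bR_+^n$ and a budget $B\ge0$. For a valuation $v:[0,1]^n\to\bR$, a bundle is \emph{$v$-optimal at $(p,B)$} if it maximizes $v(x)$ subject to $p\cdot x\le B$. An \emph{observation} $(p,B,x)$ is an example drawn from an unknown distribution, together with a $v$-optimal bundle $x$. The agent may break ties by any fixed, possibly randomized, rule. Observations are independent.

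A valuation is \emph{linear} if $v(x)=v\cdot x$ for a vector $v\in\bR_+^n$. It is \emph{linearly separable and concave} if $v(x)=\sum_i v_i(x_i)$ with each $v_i$ concave and nondecreasing.\footnote{Monotonicity is implicit in \cite[Section 4]{ZR12}, where the constraint $V(i,k)\ge V(i,k+1)=0$ says that $v_i'(1)\ge0$. Proposition \ref{prop:monotone} removes it.}

\begin{definition}
An algorithm \emph{$(\epsilon,\delta)$-learns} a class of valuations if, for every $v$ in the class and every distribution of examples, with probability at least $1-\delta$ it outputs a valuation $\hat v$ such that, for a fresh observation $(p,B,x)$,
$$\Pr\big[\,v(\hat x)\ge v(x)-\epsilon \text{ for every $\hat x$ that is $\hat v$-optimal at $(p,B)$}\,\big]\ge1-\delta .$$
When $\epsilon=0$ we say that it \emph{$\delta$-learns} the class. It is \emph{efficient} if it uses polynomially many observations and runs in time polynomial in the size of its input.
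\end{definition}

We need the following facts \cite{Sch86}. A nonempty polyhedron contained in $\bR_+^n$ has a vertex. A vertex is the unique solution of some $n$ of the defining inequalities, taken as equations. For rational data, one can test feasibility and find a vertex in polynomial time.

\section{A Vertex Algorithm: Learning Linear Valuation Functions}\label{sec:linear}
We begin with what a single purchase reveals: the agent cannot gain by moving money from one good to another.

\begin{lemma}\label{lem:exchange}
Let $v(x)=\sum_iv_i(x_i)$ be differentiable and let $x$ be $v$-optimal at $(p,B)$. If $x_i>0$ and $x_j<1$, then $p_jv_i'(x_i)\ge p_iv_j'(x_j)$.
\end{lemma}
\begin{proof}
This is trivial if $i=j$. Otherwise, for small $t>0$, trading $tp_j$ units of good $i$ for $tp_i$ units of good $j$ gives a bundle of the same cost, and hence of no greater value. Differentiate at $t=0$.
\end{proof}

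With $e_1,\dots,e_n$ the unit vectors, define the \emph{comparisons} of a price/bundle pair $(p,x)$ to be the set
$$A(p,x)=\{e_1,\dots,e_n\}\cup\{\,p_je_i-p_ie_j \;:\; i\ne j,\ x_i>0,\ x_j<1\,\}.$$
Fix a target vector $v\in\bR_+^n$. The pair $(p,x)$ is \emph{consistent} with $v$ if $a\cdot v\ge0$ for all $a\in A(p,x)$. By Lemma \ref{lem:exchange}, the purchases of an agent with linear valuation $v$ are consistent with $v$. We say that a vector $w$ \emph{passes} the pair $(p,x)$ if
$$a\cdot v>0\ \Longrightarrow\ a\cdot w>0\qquad\text{for all }a\in A(p,x).$$
A hypothesis that passes does at least as well as $x$ whenever it can afford $x$.

\begin{lemma}\label{lem:pass}
Suppose that $w\in\bR_+^n$ passes $(p,x)$ and that $B\ge p\cdot x$. Then every bundle $y$ that is $w$-optimal at $(p,B)$ satisfies $v\cdot y\ge v\cdot x$.
\end{lemma}
\begin{proof}
Call good $i$ \emph{short} if $y_i<x_i$ and $v_i>0$. If no good is short, we are done. A short good has $w_i>0$ and $y_i<1$, so the optimality of $y$ forces $p_i>0$ and $p\cdot y=B$. Let $i$ be the short good with the largest ratio $\tau=v_i/p_i$.

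If $y_j<x_j$, then $v_j\le\tau p_j$ by the choice of $i$. If $y_j>x_j$, then $a=p_je_i-p_ie_j$ belongs to $A(p,x)$. Since $y_j>0$ and $y_i<1$, Lemma \ref{lem:exchange} applied to $w$ and $y$ gives $a\cdot w\le0$. As $w$ passes, $a\cdot v\le0$, which says that $v_j\ge\tau p_j$. Summing over all goods,
\begin{equation}\label{eq:tau}
v\cdot(y-x)\ \ge\ \tau\, p\cdot(y-x)\ =\ \tau\,(B-p\cdot x),
\end{equation}
and the right side is nonnegative.
\end{proof}

The learner does not know which comparisons are strict for $v$. It therefore makes a comparison strict whenever the data allow it, as in Figure \ref{fig:vertex}. Note that it never looks at the budgets in its sample.

\begin{figure}[h]
\begin{boxedminipage}{\textwidth}
\noindent\textbf{VertexLearn}$(\delta)$:
\newline\textbf{Training Phase:}
\begin{enumerate}
\item \textbf{Let} $A$ be the union of the sets $A(p^t,x^t)$ over $m=m(n,\delta)$ sample pairs $(p^t,x^t)$.
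\item \textbf{For} each $a\in A$, \textbf{let} $c_a=1$ if some $w$ satisfies $a\cdot w\ge1$ and $b\cdot w\ge0$ for all $b\in A$. Otherwise \textbf{let} $c_a=0$.
\item \textbf{Output} any vertex $w$ of $P=\{w\in\bR^n: a\cdot w\ge c_a\text{ for all }a\in A\}$.
\end{enumerate}
\textbf{Classification Phase:} Given $(p,B)$, predict any $w$-optimal bundle.
\end{boxedminipage}
\caption{The learner for linear valuations.}\label{fig:vertex}
\end{figure}

The sum of the solutions found in step 2 lies in $P$, and $P\subseteq\bR_+^n$ because $A$ contains the unit vectors. So $P$ has a vertex. Since $|A|\le mn^2$, the algorithm runs in polynomial time.

\begin{theorem}\label{thm:linear}
Draw the sample independently from any distribution on pairs consistent with $v$. With probability at least $1-\delta$, VertexLearn outputs a vector that passes a fresh pair with probability at least $1-\delta$.
\end{theorem}
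\begin{proof}
If $a\in A$ and $a\cdot v>0$, then a multiple of $v$ shows that $c_a=1$. Hence the output passes every pair in the sample.

Call a vector \emph{bad} if it passes a fresh pair with probability less than $1-\delta$. List in a fixed order the equations $w_i=c$ and $p^t_jw_i-p^t_iw_j=c$, for all $c\in\{0,1\}$, $i\ne j$ and $t\le m$. The list has at most $2mn^2$ entries, and the output is the unique solution of some $n$ of them. Fix $n$ positions in the list, and condition on the at most $n$ sample pairs to which they refer. This determines the $n$ equations. If they have a unique solution and it is bad, it passes all the remaining pairs with probability at most $(1-\delta)^{m-n}$. By a union bound over the positions,
$$\Pr[\text{the output is bad}]\ \le\ (2mn^2)^n\,e^{-\delta(m-n)} .$$
With $R=2n/\delta\ge4n$ we have $2mn^2\le R^4$, $e^{-\delta m}\le R^{-6n}$ and $e^{\delta n}\le R^n$. So the bound is at most $R^{-n}\le\delta$.
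\end{proof}

Together with Lemma \ref{lem:pass}, this proves part 1 of Theorem \ref{thm:main}.

\section{Learning Linearly Separable Concave Utility Functions}\label{sec:concave}
Now let $v(x)=\sum_iv_i(x_i)$ be linearly separable and concave, with $|v_i''|\le Q$. Cut good $i$ into $k$ \emph{pieces} $(i,1),\dots,(i,k)$ of size $1/k$, and regard the $nk$ pieces as goods. Given an observation $(p,B,x)$, define prices $q$, a bundle $z$ and values $u$ for the pieces by
$$q_{i,r}=\frac{p_i}{k},\qquad z_{i,r}=\begin{cases}1&\text{if } r/k\le x_i,\\0&\text{otherwise,}\end{cases}\qquad u_{i,r}=\frac{v_i'(r/k)}{k}.$$
The learner can compute the \emph{rounded pair} $(q,z)$. The vector $u\in\bR_+^{nk}$ is unknown, but it is the same for all observations, and it will be our linear target.

\begin{lemma}\label{lem:round}
Every rounded pair $(q,z)$ is consistent with $u$, and $q\cdot z\le B$.
\end{lemma}
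\begin{proof}
Rounding down gives $q\cdot z\le p\cdot x\le B$. If $z_{i,r}>0$ and $z_{j,s}<1$, then $0<r/k\le x_i$ and $x_j<s/k\le1$. By concavity and Lemma \ref{lem:exchange},
$$p_jv_i'(r/k)\ \ge\ p_jv_i'(x_i)\ \ge\ p_iv_j'(x_j)\ \ge\ p_iv_j'(s/k).$$
Dividing by $k^2$ gives $q_{j,s}u_{i,r}\ge q_{i,r}u_{j,s}$.
\end{proof}

\begin{figure}[h]
\begin{boxedminipage}{\textwidth}
\noindent\textbf{RoundAndLearn}$(k,\delta)$:
\newline\textbf{Training Phase:} Run VertexLearn$(\delta)$ on the rounded pairs of $m(nk,\delta)$ observations, and \textbf{let} $w\in\bR_+^{nk}$ be its output.
\newline\textbf{Classification Phase:} Given $(p,B)$, \textbf{let} $y$ be any $w$-optimal bundle of pieces at $(q,B)$. Predict the bundle $\hat x$ with $\hat x_i=\frac1k\sum_ry_{i,r}$.
\end{boxedminipage}
\caption{The learner for linearly separable concave valuations.}\label{fig:round}
\end{figure}

The algorithm is given in Figure \ref{fig:round}. Its hypothesis $\hat v$ assigns to a bundle the largest value of $w\cdot y$ over all ways $y$ of assembling that bundle from pieces. Thus $\hat v$ is linearly separable and concave, and its slopes for good $i$ are the numbers $kw_{i,r}$ in decreasing order. Since $p\cdot\hat x=q\cdot y$, the possible predictions are exactly the $\hat v$-optimal bundles.

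\begin{theorem}\label{thm:concave}
With $k=\lceil(1+nQ)/\epsilon\rceil$, RoundAndLearn efficiently $(\epsilon,\delta)$-learns the linearly separable concave valuations with range in $[0,1]$ and $|v_i''|\le Q$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:round} we may apply Theorem \ref{thm:linear} with target $u$. It therefore suffices to consider an observation $(p,B,x)$ whose rounded pair is passed by $w$. For such an observation, Lemma \ref{lem:pass} gives $u\cdot y\ge u\cdot z$.

We compare both sides with integrals. As $v_i'$ is nonnegative and nonincreasing,
\begin{align}
v_i(\hat x_i)-v_i(0)&\ \ge\ \int_0^{\hat x_i}v_i'\big(\lceil kt\rceil/k\big)\,dt\ \ge\ \sum_ru_{i,r}y_{i,r},\label{eq:lower}\\
v_i(x_i)-v_i(0)&\ \le\ \int_0^{x_i}v_i'\big(\lfloor kt\rfloor/k\big)\,dt\ \le\ \frac{v_i'(0)}k+\sum_ru_{i,r}z_{i,r}.\notag
\end{align}
The last step in \eqref{eq:lower} holds because, for a given $\hat x_i$, the sum is largest when the pieces are filled in order, and it then equals the integral. Summing over $i$ and using $u\cdot y\ge u\cdot z$, we get
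$$v(\hat x)\ \ge\ v(x)-\frac1k\sum_iv_i'(0).$$
By the mean value theorem, $v_i'(0)\le v_i(1)-v_i(0)+Q$. Hence $\sum_iv_i'(0)\le1+nQ\le k\epsilon$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Discussion}
The concave problem needs no statistical analysis of its own, because rounding turns it into an exact instance of the linear problem. Approximation enters only at the last step, when values are compared, and the second derivative serves only to bound the slopes at zero. We have not addressed two questions.
\begin{enumerate}
\item Can an equally short argument match the sharper bounds of \cite{BDMUV14,FMSM26} for linear valuations while allowing arbitrary ties?
\item Our grid is uniform and is fixed in advance. Can a grid chosen from the data improve the dependence on $\epsilon$ and $Q$?
\end{enumerate}

\begin{thebibliography}{BDMUV14}

\bibitem[BDMUV14]{BDMUV14}
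M.-F. Balcan, A.~Daniely, R.~Mehta, R.~Urner, and V.~V. Vazirani.
\newblock Learning economic parameters from revealed preferences.
\newblock In {\em WINE}, 2014. arXiv:1407.7937.

\bibitem[BV06]{BV06}
E.~Beigman and R.~Vohra.
\newblock Learning from revealed preference.
\newblock In {\em ACM Conference on Electronic Commerce}, pages 36--42, 2006.

\bibitem[CG08]{CG08}
M.~C. Campi and S.~Garatti.
\newblock The exact feasibility of randomized solutions of uncertain convex programs.
\newblock {\em SIAM Journal on Optimization}, 19(3):1211--1230, 2008.

\bibitem[DS14]{DS14}
A.~Daniely and S.~Shalev-Shwartz.
\newblock Optimal learners for multiclass problems.
\newblock In {\em COLT}, 2014.

\bibitem[FMSM26]{FMSM26}
P.~Fatemi, H.~Maskan, S.~Sra, and P.~Mohajerin Esfahani.
\newblock Tight generalization bounds for noiseless inverse optimization.
\newblock arXiv:2605.08866, 2026.

\bibitem[LW86]{LW86}
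N.~Littlestone and M.~Warmuth.
\newblock Relating data compression and learnability.
\newblock Technical report, University of California, Santa Cruz, 1986.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\newblock {\em Theory of Linear and Integer Programming}.
\newblock Wiley, 1986.

\bibitem[ZR12]{ZR12}
M.~Zadimoghaddam and A.~Roth.
\newblock Efficiently learning from revealed preference.
\newblock In {\em WINE}, 2012. Numbering follows arXiv:1211.4150.

\end{thebibliography}

\appendix
\section{Variants of the Statements}\label{app}

\paragraph{The original linear algorithm.}
AllPairsLearn \cite{ZR12} records, for each $i\ne j$, the largest ratio $L_{i,j}=p_i/p_j$ seen in an observation with $x_i>x_j$, or $0$ if there is none. It then predicts with any vector $w$ satisfying $w_i\ge L_{i,j}w_j$ for all $i\ne j$. For positive prices, the output of VertexLearn satisfies these inequalities, so our algorithm is a rule for making that choice.

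In general some rule is needed. If $p=(1,1)$ and $B=1$ always, the table allows $w=(1,1)$ both for $v=(1,\frac12)$ and for $v=(\frac12,1)$, and no bundle is optimal for both. When such ties are excluded, our argument covers every choice.

\begin{proposition}
Suppose that the price vector has a density. After $m=O(\frac{n^2}\delta\ln\frac n\delta)$ observations, with probability at least $1-\delta$, every positive vector allowed by the table passes a fresh observation with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
The table is specified by naming at most one observation for each entry, and no sample observation would increase an entry of the final table. Argue as in Theorem \ref{thm:linear}. Except with probability $(m+1)^{n^2}e^{-\delta(m-n^2)}\le\delta$, a fresh observation leaves the table unchanged with probability at least $1-\delta$. For such an observation, almost surely $w_i/w_j\ge L_{i,j}>p_i/p_j$ for all allowed $w$ whenever $x_i>x_j$. Any other comparison $a=p_je_i-p_ie_j$ has $0<x_i\le x_j<1$. Then $-a$ is also a comparison, so $a\cdot v=0$. Hence $w$ passes.
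\end{proof}

\paragraph{The original grid.}
Theorem 4.5 of \cite{ZR12} also states a dichotomy that does not mention the range of $v$. It is proved there for $k>1/\epsilon$ and $k\ge2Q\rho/\epsilon$, where prices are positive and $\rho$ bounds all the ratios $B/p_j$. RoundAndLearn satisfies the dichotomy on the same grid.

\begin{proposition}
Let $k\ge\max\{1,Q\rho\}/\epsilon$, and suppose that $w$ passes the rounded pair of $(p,B,x)$. Then $\hat x_i\ge x_i-\epsilon$ for all $i$, or $v(\hat x)\ge v(x)-\epsilon$.
\end{proposition}
\begin{proof}
If $y\ge z$, then $\hat x_i\ge x_i-1/k$ for all $i$. Otherwise, among the pieces with $y_{i,r}<z_{i,r}$, choose one maximizing $\tau=u_{i,r}/q_{i,r}$. Then $u\cdot y\ge u\cdot z+\tau(B-q\cdot z)$, by \eqref{eq:tau} if $\tau>0$ and by Lemma \ref{lem:pass} if $\tau=0$. The chain in Lemma \ref{lem:round} shows that $v_j'(x_j)\le\tau p_j$ whenever $x_j<1$. Integrating the bound $v_j'(t)\le v_j'(\min\{\lceil kt\rceil/k,\,x_j\})+Q/k$ over $[0,x_j]$ therefore gives
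$$v_j(x_j)-v_j(0)\ \le\ \sum_su_{j,s}z_{j,s}+\tau p_j\Big(x_j-\frac{\lfloor kx_j\rfloor}k\Big)+\frac{Qx_j}k .$$
Sum over $j$, and use $\sum_jx_j\le\rho$ and \eqref{eq:lower}:
\[v(x)-v(0)\ \le\ u\cdot z+\tau(B-q\cdot z)+\epsilon\ \le\ u\cdot y+\epsilon\ \le\ v(\hat x)-v(0)+\epsilon.\qedhere\]
\end{proof}

\paragraph{Monotonicity.}
An agent never buys a good past the point where its value starts to fall, so monotonicity can be dropped.

\begin{proposition}\label{prop:monotone}
Part 2 of Theorem \ref{thm:main} holds with $O(m(nk,\delta))$ observations even if the $v_i$ are not nondecreasing.
\end{proposition}
\begin{proof}
Take $m_0=\lceil\frac n\delta\ln\frac n\delta\rceil$ preliminary observations, and let $b_i$ be the largest amount of good $i$ bought in them. Buying less was affordable, so by concavity $v_i$ is nondecreasing on $[0,b_i]$. Except with probability $n(1-\delta/n)^{m_0}\le\delta$, each $b_i$ reaches the $(1-\delta/n)$-quantile of $x_i$. In that case a fresh purchase lies in the box $\prod_i[0,b_i]$ with probability at least $1-\delta$.

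Put $m=m(nk,\delta)$ and take $4m$ further observations. By Hoeffding's inequality, at least $m$ of them lie in the box, except with probability $e^{-m/2}\le\delta$. These purchases are also optimal within the box. Drop the goods with $b_i=0$ and rescale the box to a unit cube, which does not increase $Q$. Apply Theorem \ref{thm:concave} to the distribution conditioned on the box, and extend each $\hat v_i$ beyond $b_i$ with slope $-1$, so that predictions stay in the box. This is an $(\epsilon,3\delta)$-learner. Finally, replace $\delta$ by $\delta/3$.
\end{proof}

\end{document}
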